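# Optimal Experiment Policies for Always-Valid Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

An online matrix completion experiment can choose which entry to observe next, and it can be stopped at any time. Wang and Li (2022) asked how much is gained by choosing the entries adaptively. We answer this for $d_1\times d_2$ matrices of rank $r$ with entries bounded by $\gamma$, under martingale noise of variance $\sigma^2$, with no assumption on incoherence or conditioning. With $d=d_1+d_2$, the number of observations needed for mean squared error $\varepsilon\le\gamma^2/40$ is, up to universal constants,

$$rd\Big(1+\frac{\sigma^2}{\varepsilon}\Big)+\min\Big\{\frac{r\gamma^2}{\varepsilon},\,d_1d_2\Big\}.$$

Every non-adaptive design pays $rd\gamma^2/\varepsilon$ in place of $r\gamma^2/\varepsilon$. The resulting rate $r(\sigma^2d+\gamma^2)/t$ is attained in polynomial time even when the error is weighted by an arbitrary distribution on the entries, once $t\gtrsim rd\log d$. The policy does not need the rank, and it reports an always-valid risk bound that holds even if the matrix is not of low rank.

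## 1 Introduction

We study the design of a continuously monitored matrix completion experiment. A decision-maker requests noisy entries one at a time, watches a bound on the prediction risk, and stops when the bound is small enough. The cost of the experiment is its length.

Wang and Li (2022) formulated the monitoring problem for a given sampling policy. They left open whether a policy that reacts to its observations can converge faster. There is room for this, because the standard rate under uniform sampling is $(\sigma^2+\gamma^2)rd/t$, which does not vanish with the noise. Answering the question requires three changes of viewpoint.

**(a) From given policies to designed policies.** A bounded low-rank matrix can hide its mass in a few rows and columns. A policy has to find them.

**(b) From uniform error to error under the actual traffic.** A service cares about the entries that it will be asked to predict, and their distribution need not be uniform or of product form.

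**(c) From a priori bounds to certificates.** A bound that contains the unknown rank cannot serve as a stopping rule.

### 1.1 Main contributions

**(i) The exact sample complexity of adaptive matrix completion.** We determine it without logarithmic factors, for all ranks, aspect ratios and noise levels (Corollary 4.2). For example, take an $n\times n$ matrix with $\gamma=1$ and $\sigma^2=\varepsilon=1/n$. An adaptive policy needs $\Theta(rn)$ observations, and every non-adaptive design needs $\Omega(n^2)$.

**(ii) The same rate under every target distribution, in polynomial time.** For any distribution on the entries, $O(rd\log d+r(\sigma^2d+\gamma^2)/\varepsilon)$ observations suffice (Theorem 3.6). The constant does not depend on the distribution.

**(iii) An always-valid risk bound process that adapts to the rank.** It is computed from the data and is valid for every bounded matrix. The confidence level enters the expected stopping time through an additive term that does not involve the rank (Theorem 3.7).

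### 1.2 Related Works

**Passive noisy matrix completion.** The rate $(\sigma^2+\gamma^2)rd\log d/t$ is due to Koltchinskii et al. (2011) and Klopp (2014). Liu and Weng (2024) removed the logarithm. These results require sampling probabilities bounded below by a multiple of the uniform ones. Chen et al. (2020) remove $\gamma$ under incoherence and conditioning assumptions. For arbitrary sampling distributions, weighted trace-norm and max-norm methods give rates of order $t^{-1/2}$ (Foygel et al., 2011; Cai and Zhou, 2016). Our access model is stronger than theirs, since we may request any entry.

**Designed sampling.** Krishnamurthy and Singh (2013, 2014) and Balcan and Zhang (2016) use adaptivity to remove incoherence on one side of the matrix. Hu et al. (2021) regress on noisy columns, also under incoherence. Chen et al. (2015) and Hariri (2026) recover coherent matrices exactly when the leverage scores are supplied. We need neither incoherence nor side information.

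**Risk monitoring.** The bound of Wang and Li is inversely proportional to the smallest empirical sampling frequency, so it is infinite until every entry has been seen. We use their formulation but none of their estimates. Carpentier et al. (2018) construct rank-adaptive confidence sets at a fixed sample size. Locatelli et al. (2019) use such sets to divide a budget among several matrices.

**Borrowed tools.** Sampling rows by their squared residuals is due to Deshpande et al. (2006). Repeated halving and the leave-one-out count in Lemma 3.1 come from Cohen et al. (2015), and Woodruff and Yasuda (2023) use a related argument for general losses. Lemma 3.2 is known in substance (Chen and Price, 2019; Chkifa and Dolbeault, 2024) and rests on the barrier method of Batson et al. (2012). Our residual test combines ideas from precision sampling (Andoni et al., 2011) and distilled sensing (Haupt et al., 2011).

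### 1.3 Notations

Put $d=d_1+d_2$. Row $i$ of a matrix $A$ is $A_i$. For a probability distribution $\mu$ on $[d_1]\times[d_2]$, write

$$\|A\|_\mu^2=\sum_{i,j}\mu_{ij}A_{ij}^2,\qquad |a|_i^2=\sum_j\mu_{ij}a_j^2,\qquad \mu_i=\sum_j\mu_{ij}.$$

Distance in the seminorm $|\cdot|_i$ is $\operatorname{dist}_i$. When we work on a submatrix, called a *block*, these sums are restricted to the block and are not renormalized. The letters $c,C$ denote positive universal constants.

## 2 Problem formulation

Section 2.1 defines risk monitors, Section 2.2 defines sample complexity, and Section 2.3 states the assumptions.

**Model specifications.** At time $t$ the policy selects any entry $\pi_t$, using past observations and fresh random coins. Repetitions are allowed. It observes

$$y_t=\Theta^*_{\pi_t}+\xi_t. \tag{1}$$

The decision-maker specifies a *target distribution* $\mu$, and the risk of an estimate $L$ is $R(L)=\|L-\Theta^*\|_\mu^2$. For uniform $\mu$ this is $\|L-\Theta^*\|_F^2/(d_1d_2)$. Let $\mathcal M$ be the set of matrices with entries in $[-\gamma,\gamma]$, and let $\mathcal M_r$ consist of those of rank at most $r$.

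### 2.1 Always-Valid Prediction

**Definition 2.1.** A *monitor with confidence budget $\alpha$* is a policy together with estimates $\widehat\Theta_t$ and bounds $\rho_t$, computed from the first $t$ observations and the policy's coins, such that

$$\mathbb P\big(\exists t:\ R(\widehat\Theta_t)>\rho_t\big)\le\alpha\qquad\text{for every }\Theta^*\in\mathcal M.$$

Its *certification time* at level $\varepsilon$ is $T_\varepsilon=\inf\{t:\rho_t\le\varepsilon\}$.

### 2.2 Online matrix completion

**Definition 2.2.** A policy that stops after $T$ observations and returns $\widehat\Theta$ is *$\varepsilon$-accurate* if $\mathbb P(R(\widehat\Theta)\le\varepsilon)\ge 9/10$ for all $\Theta^*\in\mathcal M_r$. For uniform $\mu$ and independent $\mathcal N(0,\sigma^2)$ noise, let $N_{\rm ad}(\varepsilon)$ be the infimum of $\sup_{\mathcal M_r}\mathbb ET$ over such policies. Define $N_{\rm non}(\varepsilon)$ in the same way for policies whose sequence $(\pi_t)$ is drawn in advance. Their stopping time may still depend on the data.

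### 2.3 Regularity conditions

**Assumption 1.** $\Theta^*\in\mathcal M$ for a known $\gamma>0$.

**Assumption 2.** Let $\mathcal H_{t-1}$ contain $\pi_t$ and all observations and coin tosses that precede $y_t$. For a known $\sigma\ge0$, we have $\mathbb E[\xi_t\mid\mathcal H_{t-1}]=0$ and $\mathbb E[\xi_t^2\mid\mathcal H_{t-1}]\le\sigma^2$.

A *reading at precision $v$* is the average of $\max\{1,\lceil\sigma^2/v\rceil\}$ new observations of one entry. Given the past, it is unbiased and has variance at most $v$. Its *cost*, meaning the number of observations used, is at most $1+\sigma^2/v$. Every guarantee for a subroutine below holds conditionally on the history at its start.

**Remark 1.** Wang and Li allow a link, $y_t=g(\Theta^*_{\pi_t})+\xi_t$, with sub-Gaussian or sub-exponential noise. Appendix D reduces this model to (1) when $g$ is $C^2$ and $g'>0$ on $[-\gamma,\gamma]$. Our upper bounds therefore cover their Gaussian, binomial and Poisson models, with a variance that depends on the link.

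## 3 Formal results

Section 3.1 explains what the policy looks for, and Section 3.2 shows how it finds it. Sections 3.3 and 3.4 give the main theorems. The proofs are in Appendices A and B.

### 3.1 Policy design principle

Say that a set $S$ of rows *covers* row $i$ if

$$\Theta^*_i=\sum_{s\in S}c_s\Theta^*_s\quad\text{for some } c \text{ with }\sum_s c_s^2\le1 .$$

If the rows of $S$ are read at precision $\varepsilon$, the same combination of the readings has variance at most $\varepsilon$ in every coordinate. A covered row is therefore close to the span of the readings, whatever $\mu$ is. We cannot cover every row, but we can cover most of the current error.

**Lemma 3.1 (Covering).** Suppose $\operatorname{rank}\Theta^*\le r$. Let $x_i\ge0$, and let $S$ contain each row $i$ independently with probability $x_i/(1+x_i)$. Then

$$\mathbb E\sum_i x_i\,\mathbf 1\{S\text{ does not cover }i\}\le 2r.$$

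The coefficients $c_s$ are unknown. We fit each row by regression, using a design built for that row's own seminorm.

**Lemma 3.2 (Row fitting).** Given a row index $i$ and a subspace $W$, there is a procedure $\mathrm{Fit}(i,W,\varepsilon)$ that takes at most $4\dim W$ readings at precision $\varepsilon$. It returns a vector $f$ with entries in $[-\gamma,\gamma]$ such that

$$\mathbb E|f-\Theta^*_i|_i^2\le5\operatorname{dist}_i^2(\Theta^*_i,W)+4\varepsilon\mu_i .$$

### 3.2 Residual control

To use Lemma 3.1 we must select rows according to their errors. Estimating the error of every row would bring back the term $d\gamma^2/\varepsilon$. The following test selects entries without estimating these errors.

**Test$(\lambda,\kappa,\varepsilon)$.** The input is an entry with unknown value $\theta$, a guess $\lambda\in[-\gamma,\gamma]$, and $\kappa>0$. Let $v_s=2^s\varepsilon$, and let $\ell\ge0$ be the least integer with $v_\ell\ge\min\{\sigma^2,1/\kappa\}$.

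1. Keep the entry with probability $q_{\ell+1}=\min\{1,4\kappa\gamma^2\}$. Otherwise stop.
2. For $s=\ell,\dots,0$, take a reading $z_s$ at precision $v_s$ and set $q_s=\min\{q_{s+1},\ \kappa(z_s-\lambda)^2+\kappa v_s\}$. Keep the entry with probability $q_s/q_{s+1}$. Otherwise stop.
3. If the entry was kept throughout, *flag* it.

**Lemma 3.3 (Residual test).** With $x=\kappa(\theta-\lambda)^2$,

$$\frac{x}{16+x}\le\mathbb P(\text{flag})\le\min\{1,x\}+2\kappa\varepsilon .$$

The expected cost is at most

$$2\min\{1,4\kappa\gamma^2\}+\frac{4\sigma^2}{\varepsilon}\min\{1,x\}+(1+8\ell)\kappa\sigma^2 .$$

**Refine$(L,r,\varepsilon)$.** The input is an estimate $L$ on a block, with entries in $[-\gamma,\gamma]$.

1. Row by row, run Test$(L_{ij},r\mu_{ij}/\varepsilon,\varepsilon)$ on each entry with $\mu_{ij}>0$. Let $I$ be the set of rows that contain a flag.
2. For each $s\in I$, read all entries of row $s$ of the block afresh at precision $\varepsilon$. Call the result $Z_s$.
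3. For each row $i$, let $W_i=\operatorname{span}(L_i,\,Z_s:s\in I)$. Return the matrix $L'$ with rows $L'_i=\mathrm{Fit}(i,W_i,\varepsilon)$.

Including $L_i$ in $W_i$ protects the uncovered rows. It also lets us discard the rows read in earlier rounds, so the regression dimension does not accumulate.

**Lemma 3.4 (Refinement).** Let $\Theta^*\in\mathcal M_r$, and let the block have size $n_1\times n_2$ and $\mu$-mass $m$. Put

$$K=\sum_i\min\Big\{1,\ \frac r\varepsilon|L_i-\Theta^*_i|_i^2\Big\}.$$

For every input $L$, we have $\mathbb E\|L'-\Theta^*\|_\mu^2\le169\,\varepsilon$. The expected cost is at most

$$C(n_1+n_2)(K+r)\Big(1+\frac{\sigma^2}\varepsilon\Big)+C\min\Big\{\frac{r\gamma^2m}{\varepsilon},\,n_1n_2\Big\}.$$

### 3.3 Sample complexity

The input to Refine affects only the cost bound. We therefore need inputs with $\mathbb EK=O(r)$. One way to get them is to halve $\varepsilon$ repeatedly, at a cost of order $rd$ or more per round. For product distributions we can instead double the size of the block, so that the costs form a geometric series. This requires a subspace fitted to half of the rows to serve all but $O(r)$ of the others.

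**Lemma 3.5 (Half-sample inequality).** Let $a_1,\dots,a_n\in\mathbb R^r$, and let $S$ be a uniformly random subset of $[n]$ of size $\lceil n/2\rceil$. Then

$$\mathbb E\sup_{Q\succeq0}\Big\{\sum_{i=1}^n\min\{1,a_i^\top Qa_i\}-4\sum_{i\in S}a_i^\top Qa_i\Big\}\le8r .$$

**Theorem 3.6 (Sample complexity).** Let Assumptions 1 and 2 hold, let $r\ge1$ be an integer, and let $\varepsilon>0$. There is a policy that returns $\widehat\Theta\in\mathcal M$ after $T$ observations and satisfies $\mathbb ER(\widehat\Theta)\le\varepsilon$ for every $\Theta^*\in\mathcal M_r$, with the following cost.

**(Arbitrary target.)** For every $\mu$,

$$\mathbb ET\le C\Big(rd\log d+\frac{r(\sigma^2d+\gamma^2)}{\varepsilon}\Big).$$

**(Product target.)** If $\mu$ is a product distribution, for instance the uniform one,

$$\mathbb ET\le C\Big(rd\Big(1+\frac{\sigma^2}{\varepsilon}\Big)+\min\Big\{\frac{r\gamma^2}{\varepsilon},\,d_1d_2\Big\}\Big).$$

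Both policies use only averaging, matrix inversion and singular value decompositions. They run in expected polynomial time.

### 3.4 Always-valid prediction error process

Let $b=d$ if $\mu$ is a product distribution, and $b=d\log d$ otherwise. Put

$$\varepsilon_0=\min\Big\{\gamma^2,\ \frac{\sigma^2d+\gamma^2}{b}\Big\}.$$

**Theorem 3.7 (Always-valid risk bound process).** Let Assumptions 1 and 2 hold. For every $\mu$ and $\alpha\in(0,1)$ there is a monitor with confidence budget $\alpha$, which is given neither $r$ nor $\varepsilon$, with the following property. For all $r\ge1$, $\Theta^*\in\mathcal M_r$ and $0<\varepsilon\le\varepsilon_0$,

$$\mathbb ET_\varepsilon\le\frac C\varepsilon\Big[r(\sigma^2d+\gamma^2)+(\sigma^2\log d+\gamma^2)\log\frac{\log(8\gamma^2/\varepsilon)}{\alpha}\Big].$$

**Remark 2.** Apart from the confidence term, the restriction $\varepsilon\le\varepsilon_0$ amounts to an initial period of order $rb$. Coarser levels are certified no later than $\varepsilon_0$. Low rank determines how fast the bound shrinks, but it plays no part in validity.

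## 4 Optimality

**Theorem 4.1 (Lower bounds).** Let $\mu$ be uniform, let the noise be independent $\mathcal N(0,\sigma^2)$, and suppose $1\le r\le\min\{d_1,d_2\}$ and $0<\varepsilon\le\gamma^2/40$.

**(Adaptive policies.)** $N_{\rm ad}(\varepsilon)\ge c\,rd(1+\sigma^2/\varepsilon)+c\min\{r\gamma^2/\varepsilon,\ d_1d_2\}$.

**(Non-adaptive policies.)** $N_{\rm non}(\varepsilon)\ge c\,rd(1+\sigma^2/\varepsilon)+c\min\{rd\gamma^2/\varepsilon,\ d_1d_2\}$.

**(Monitors.)** At $\Theta^*=0$, every monitor with budget $\alpha\le1/10$ has

$$\mathbb ET_\varepsilon\ge \frac{c\sigma^2\log(1/\alpha)}{\varepsilon}+c\min\Big\{\frac{\gamma^2\log(1/\alpha)}{\varepsilon},\ d_1d_2\Big\}.$$

The proof is in Appendix C. Theorem 3.6 at level $\varepsilon/10$, together with Markov's inequality, gives the matching upper bound on $N_{\rm ad}$.

**Corollary 4.2.** Under the conditions of Theorem 4.1,

$$N_{\rm ad}(\varepsilon)\asymp rd\Big(1+\frac{\sigma^2}{\varepsilon}\Big)+\min\Big\{\frac{r\gamma^2}{\varepsilon},\,d_1d_2\Big\}.$$

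**Remark 3.** Adaptivity cannot improve the order of the noise term, and it removes a full factor $d$ from the range term. As long as $\gamma^2(r+\log(1/\alpha))/\varepsilon\le d_1d_2$, the terms of Theorem 3.7 are also necessary, apart from the iterated logarithm and the factor $\log d$ in the confidence term.

## 5 Conclusions and Future Directions

We have determined the sample complexity of adaptive matrix completion for bounded low-rank matrices. The optimal rate can be reached efficiently under any target distribution and certified under continuous monitoring.

Two questions remain. For non-product targets we do not know whether the initial cost $rd\log d$ can be reduced to $rd$. Our policies also read whole rows, including entries outside the support of $\mu$. It would be useful to know the optimal noisy rate when some entries cannot be requested.

## A Main Proofs

### A.1 Proof of Lemma 3.1

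Fix any set $S$ of rows. Let $P$ be the orthogonal projector of $\mathbb R^S$ onto the column space of the submatrix $\Theta^*_S$. Since $P\Theta^*_S=\Theta^*_S$,

$$(1-P_{ii})\Theta_i^*=\sum_{s\in S\setminus\{i\}}P_{is}\Theta_s^*,\qquad \sum_{s\ne i}P_{is}^2=P_{ii}(1-P_{ii}).$$

So $S\setminus\{i\}$ covers $i$ whenever $P_{ii}\le1/2$. As $\operatorname{tr}P\le r$, this fails for at most $2r$ members of $S$.

Now let $S$ be random, put $p_i=x_i/(1+x_i)$, and let $u_i$ be the probability that $S\setminus\{i\}$ does not cover $i$. Independence gives $\sum_ip_iu_i\le2r$. Members of $S$ are covered by $S$, so row $i$ is uncovered with probability $(1-p_i)u_i$. Finally, $x_i(1-p_i)=p_i$. ∎

### A.2 Proof of Lemma 3.2

Restrict $W$ to the coordinates with $\mu_{ij}>0$. Let $\phi_1,\dots,\phi_k$ be a basis of the restriction that is orthonormal for $|\cdot|_i$. If $k=0$, return zero. Otherwise put $x_j=\sqrt{\mu_{ij}}\,(\phi_1(j),\dots,\phi_k(j))^\top$, so that $\sum_jx_jx_j^\top=I$. We construct random weights $w_j\ge0$, at most $4k$ of them nonzero, with

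$$\sum_jw_jx_jx_j^\top\succeq I,\qquad \mathbb Ew_j\le4. \tag{2}$$

Maintain a matrix $A$ and a number $\tau$ with $A\succ\tau I$ and $\operatorname{tr}(A-\tau I)^{-1}=1/2$. Start from $A=0$ and $\tau=-2k$. The invariant gives $A-\tau I\succeq2I$, so $Z=(A-(\tau+1)I)^{-1}\succ0$. Set

$$\Delta=\operatorname{tr}Z-\tfrac12,\qquad h_j=\frac{x_j^\top Z^2x_j}{\Delta}-x_j^\top Zx_j .$$

In terms of the eigenvalues $z$ of $Z$, we have $\sum z/(1+z)=1/2$ and $\Delta=\sum z^2/(1+z)>0$. By Cauchy–Schwarz,

$$\operatorname{tr}Z^2=\Delta+\sum\frac{z^3}{1+z}\ge\Delta+2\Delta^2 .$$

Hence $\sum_jh_j\ge1/2$. Draw $j$ with probability proportional to $\max\{h_j,0\}$. Add $1/h_j$ to its weight, add $x_jx_j^\top/h_j$ to $A$, and add one to $\tau$. By the Sherman–Morrison formula the new trace is

$$\operatorname{tr}Z-\frac{x_j^\top Z^2x_j}{h_j+x_j^\top Zx_j}=\frac12 ,$$

so the invariant persists. Each weight increases by at most $2$ in expectation. After $4k$ steps $A\succ2kI$, and dividing the weights by $2k$ gives (2).

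Take a reading $z_j$ wherever $w_j>0$, and let $\hat f\in W$ minimize $\sum_jw_j\mu_{ij}(z_j-f_j)^2$. Let $f^*\in W$ be nearest to $\Theta_i^*$ in $|\cdot|_i$. By (2), and because weighted least squares is an orthogonal projection,

$$|\hat f-f^*|_i^2\le\sum_jw_j\mu_{ij}(\hat f_j-f^*_j)^2\le\sum_jw_j\mu_{ij}(z_j-f^*_j)^2 .$$

The right side has expectation at most $4\operatorname{dist}_i^2(\Theta_i^*,W)+4\varepsilon\mu_i$. Pythagoras' theorem gives the stated bound for $\hat f$. Return $\hat f$ clipped to $[-\gamma,\gamma]$, which cannot increase the error. ∎

### A.3 Proof of Lemma 3.3

As $s$ runs from $\ell+1$ down to $0$, the process $\mathbf 1\{\text{kept through }s\}/q_s$ is a mean-one martingale that changes only at coin tosses. Let $\mathbb P^*$ be the measure with this density. Under $\mathbb P^*$ the entry is always kept, and the conditional laws of the noise are unchanged. For $s\le\ell$ this gives

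$$\mathbb P(\text{kept through }s)=\mathbb E^*q_s\le\min\{1,x\}+2\kappa v_s. \tag{3}$$

The case $s=0$ is the upper bound on the flag probability.

For the lower bound, assume $x>0$ and fix $0<u\le\min\{1,x/8\}$. Since $x\le4\kappa\gamma^2$, we have $q_{\ell+1}\ge u$. So $q_0<u$ requires some $s$ with $\kappa v_s<u$ and $\kappa(z_s-\lambda)^2<x/8$. The latter implies $|z_s-\theta|\ge|\theta-\lambda|/2$, which has probability at most $4\kappa v_s/x$ by Chebyshev's inequality. Summing the geometric series gives $\mathbb P^*(q_0<u)\le8u/x$. Therefore

$$\mathbb P(\text{no flag})=\int_0^1\mathbb P^*(q_0<u)\,du\le\int_0^1\min\{1,8u/x\}\,du .$$

The last integral equals $1-x/16$ for $x\le8$ and $4/x$ for $x\ge8$. In both cases it is at most $16/(16+x)$.

The first reading costs at most $2+\kappa\sigma^2$ and is taken with probability $q_{\ell+1}$. For $s<\ell$ we have $v_s<\sigma^2$, so reading $s$ costs at most $2\sigma^2/v_s$. By (3) it is taken with probability at most $\min\{1,x\}+4\kappa v_s$. Summing over $s$ gives the cost bound. ∎

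We record two consequences for a sequence of tests. By successive conditioning,

$$\mathbb P(\text{no flag})\le\prod(1+x_{ij}/16)^{-1}\le\Big(1+\sum x_{ij}/16\Big)^{-1}. \tag{4}$$

Also, if $\kappa_{ij}=k\mu_{ij}/\varepsilon$ with $k\ge1/12$, then $\ell_{ij}\le5+\log_2(1/\mu_{ij})$. On an $n_1\times n_2$ block, the entropy bound $\sum\mu_{ij}\log(1/\mu_{ij})\le\log(n_1n_2+1)$ yields

$$\sum_{i,j}(1+8\ell_{ij})\kappa_{ij}\sigma^2\le\frac{Ck\sigma^2\log(n_1+n_2)}{\varepsilon}. \tag{5}$$

### A.4 Proof of Lemma 3.4

**Error.** Let $e_i=|L_i-\Theta^*_i|_i^2$ and $x_i=re_i/(16\varepsilon)$. Let $p_i^*$ be the conditional probability of $i\in I$ given the history before row $i$ is tested. By (4), $p_i^*\ge p_i:=x_i/(1+x_i)$.

For the analysis only, retain each $i\in I$ with probability $p_i/p_i^*$. The retained set contains the rows independently with probabilities $p_i$. A row covered by this set is covered by $I$. Lemma 3.1, applied to the block, gives

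$$\mathbb E\sum_{i\text{ not covered by }I}e_i\le32\varepsilon .$$

For these rows $\operatorname{dist}_i^2(\Theta_i^*,W_i)\le e_i$, because $L_i\in W_i$.

For a covered row, choose coefficients $c_s$ that depend only on $I$ and $\Theta^*$. They are fixed before step 2, and the errors of the readings in step 2 are martingale differences. Conditionally on step 1, therefore,

$$\mathbb E\Big|\Theta_i^*-\sum_{s\in I}c_sZ_s\Big|_i^2\le\varepsilon\mu_i\sum_sc_s^2\le\varepsilon\mu_i .$$

Thus $\mathbb E\sum_i\operatorname{dist}_i^2(\Theta^*_i,W_i)\le33\varepsilon$. By Lemma 3.2 the expected error of $L'$ is at most $5\cdot33\varepsilon+4\varepsilon=169\varepsilon$.

**Cost.** Lemma 3.3 gives $\mathbb E|I|\le K+2r$. Steps 2 and 3 take at most $n_2|I|+4n_1(|I|+1)$ readings at precision $\varepsilon$. By Lemma 3.3 and (5), the expected cost of step 1 is at most

$$2\min\Big\{n_1n_2,\frac{4r\gamma^2m}{\varepsilon}\Big\}+\frac{4\sigma^2n_2K}{\varepsilon}+\frac{Cr\sigma^2\log(n_1+n_2)}{\varepsilon}.$$

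Adding these bounds proves the lemma. ∎

### A.5 Proof of Theorem 3.6

It suffices to reach expected risk $169\varepsilon$, since we may then rescale $\varepsilon$.

**Arbitrary target.** Let $J=\max\{1,\lceil\log_2(\gamma^2/\varepsilon)\rceil\}$ and $\varepsilon_s=2^{J-s}\varepsilon$. Start from $L^{(0)}=0$ and set $L^{(s)}=\mathrm{Refine}(L^{(s-1)},r,\varepsilon_s)$ on the whole matrix, for $s=1,\dots,J$.

We have $R(0)\le\gamma^2\le2\varepsilon_1$. By Lemma 3.4, the input to round $s$ has expected risk at most $338\varepsilon_s$, so $\mathbb EK\le338r$ in every round. The expected total cost is at most

$$CrdJ+Cr(\sigma^2d+\gamma^2)/\varepsilon.$$

The claim follows from $J\le2+\log_2d+\gamma^2/(\varepsilon d)$.

**Product target.** Write $\mu_{ij}=\nu_i\nu'_j$. Starting from the whole matrix, repeatedly replace the longer side, of length $n$, by a uniformly random subset of size $\lceil n/2\rceil$. Stop at a $1\times1$ block. We climb this chain, producing on each block an estimate with expected squared error at most $169\varepsilon$. On the smallest block use Refine$(0,r,\varepsilon)$, for which $K\le1$.

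Suppose that $L$ is the estimate on $A'\times B$ and that the next block is $A\times B$. If columns are added instead, transpose the problem. Proceed as follows.

1. Compute a best approximation $\bar L$ of $L$ in $\|\cdot\|_\mu$ of rank at most $r$. Since $\mu$ is a product, this is a singular value decomposition after rescaling rows and columns. Let $W$ be the row space of $\bar L$.
2. Set $\tilde L_i=\mathrm{Fit}(i,W,\varepsilon)$ for every $i\in A$.
3. Return Refine$(\tilde L,r,\varepsilon)$ on $A\times B$.

Lemma 3.4 gives the error bound. It remains to bound $\mathbb EK$ in step 3.

On $A'\times B$ the matrix $\Theta^*$ has rank at most $r$, so $\|\bar L-\Theta^*\|_\mu\le2\|L-\Theta^*\|_\mu$. Put $\delta_i=(r/\varepsilon)\operatorname{dist}_i^2(\Theta^*_i,W)$. Then $\mathbb E\sum_{i\in A'}\delta_i\le676r$.

Factor $\Theta^*=YX^\top$ on $A\times B$, where $Y$ has $r$ columns, and put $a_i=\sqrt{\nu_i}\,Y_i^\top$. The squared distance from $Xy$ to $W$ with weights $\nu'$ is a positive semidefinite quadratic form in $y$. Hence $\delta_i=a_i^\top Qa_i$ for a random $Q\succeq0$ that does not depend on $i$. Given $(A,B)$, the vectors $a_i$ are fixed and $A'$ is a uniform half of $A$. Lemma 3.5 holds uniformly in $Q$, so

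$$\mathbb E\sum_{i\in A}\min\{1,\delta_i\}\le8r+4\cdot676r .$$

Lemma 3.2 and conditional Jensen's inequality now give

$$\mathbb EK\le\mathbb E\sum_{i\in A}\min\{1,\,5\delta_i+4r\mu_i\}\le Cr .$$

Including step 2, a block of size $n_1\times n_2$ and mass $m$ thus has expected cost at most

$$Cr(n_1+n_2)(1+\sigma^2/\varepsilon)+C\min\{r\gamma^2\,\mathbb Em/\varepsilon,\ n_1n_2\}.$$

Each step down the chain multiplies $n_1+n_2$ by at most $5/6$. It multiplies $n_1n_2$ and $\mathbb Em=n_1n_2/(d_1d_2)$ by at most $2/3$. Summing the geometric series proves the theorem. ∎

### A.6 Proof of Theorem 3.7

Write $V=\sigma^2d+\gamma^2$ and $V'=\sigma^2\log d+\gamma^2\le V$.

**Auditing an estimate.** Let $L\in\mathcal M$. A *pass* runs Test$(L_{ij},\mu_{ij}/(12\varepsilon),\varepsilon)$ through the support of $\mu$ and stops at the first flag. If $R(L)\le\varepsilon$, Lemma 3.3 shows that a flag occurs with probability at most $1/4$. If $R(L)\ge576\varepsilon$, then (4) shows that a flag occurs with probability at least $3/4$.

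A tested entry is flagged with conditional probability at least $\min\{1,x_{ij}\}/17$, and a pass has at most one flag. So the expected sum of $\min\{1,x_{ij}\}$ over the tested entries is at most $17$. By Lemma 3.3 and (5), a pass has expected cost at most $CV'/\varepsilon$, whatever $L$ is.

Audit$(L,\varepsilon,\beta)$ makes $\lceil8\log(1/\beta)\rceil$ passes and accepts if fewer than half of them raise a flag. By the Azuma–Hoeffding inequality, it accepts with probability at least $1-\beta$ if $R(L)\le\varepsilon$. It accepts with probability at most $\beta$ if $R(L)\ge576\varepsilon$. Neither statement uses the rank.

**Searching over ranks.** Let $\varepsilon\le\varepsilon_0$, so that $b\le V/\varepsilon$. Consider the policy of Theorem 3.6 with rank $2^j$ and accuracy $\varepsilon/20$. On $\mathcal M_{2^j}$ its expected cost is at most $C_12^jV/\varepsilon$ for a universal $C_1$.

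Search$(\varepsilon)$ runs this policy for $j=0,1,\dots$. It aborts a run that would exceed $20C_12^jV/\varepsilon$ observations and takes that run's output to be zero. It applies Audit$(\cdot,\varepsilon,2^{-j}/10)$ to each output and returns the first one accepted.

Attempt $j$, including its audit, has expected cost at most $C2^jV/\varepsilon$. If $\Theta^*\in\mathcal M_r$ and $2^j\ge r$, Markov's inequality shows that the attempt is accepted with conditional probability at least $1-\frac1{20}-\frac1{20}-\frac1{10}=\frac45$. Since $\sum_k(2/5)^k<\infty$, Search has expected cost at most $CrV/\varepsilon$. Its output has risk above $576\varepsilon$ with probability at most $\sum_j2^{-j}/10=1/5$.

**The monitor.** Initially report the zero matrix with bound $\gamma^2$. In stage $k=0,1,\dots$, put $\varepsilon_k=2^{-k}\varepsilon_0$. For $u=1,2,\dots$, compute $L=\mathrm{Search}(\varepsilon_k)$ and run

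$$\mathrm{Audit}(L,\,576\varepsilon_k,\,\beta_{k,u}),\qquad\beta_{k,u}=\frac{\alpha\,2^{-u}}{(k+1)(k+2)}.$$

The stage ends at the first acceptance. From then on, report $L$ with the bound $576^2\varepsilon_k$, unless the current bound is smaller.

A false report requires one of these audits to accept a matrix of risk above $576^2\varepsilon_k$. This has probability at most $\sum_{k,u}\beta_{k,u}=\alpha$, which proves validity.

Each repetition ends its stage with conditional probability at least $\frac45\cdot\frac34$. So stage $k$ has expected cost at most

$$\frac C{\varepsilon_k}\Big(rV+V'\log\frac{k+2}{\alpha}\Big).$$

Sum this up to the first $k$ with $576^2\varepsilon_k\le\varepsilon$. For that $k$ we have $\varepsilon_k\ge c\varepsilon$ and $k+2\le C\log(8\gamma^2/\varepsilon)$. This gives the stated bound. ∎

## B The Half-Sample Inequality

**Proof of Lemma 3.5.** Let $F(S)$ denote the supremum. It is nonnegative and nonincreasing in $S$. A uniformly random subset of $[n]$ has size at most $\lceil n/2\rceil$ with probability at least $1/2$. It therefore suffices to prove $\mathbb EF(S)\le4r$ when $S$ is uniform over all subsets. For this purpose we may discard the vectors $a_i=0$.

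Let $\varphi(u)=u/(1+u)$ and fix $\eta>0$. Let $P_S$ maximize

$$\log\det P-\eta\operatorname{tr}P-3\sum_{i\in S}a_i^\top Pa_i+\sum_{i\notin S}\varphi(a_i^\top Pa_i)$$

over $P\succ0$. This function is strictly concave and tends to $-\infty$ at the boundary and at infinity, so the maximizer exists and is unique. With $u_i=a_i^\top P_Sa_i$, stationarity reads

$$P_S^{-1}+\sum_{i\notin S}\varphi'(u_i)\,a_ia_i^\top=\eta I+3\sum_{i\in S}a_ia_i^\top. \tag{6}$$

**Stability.** Fix $i\notin S$. Write $P=P_S$, $P'=P_{S\cup\{i\}}$ and $u'_j=a_j^\top P'a_j$. Subtract the two instances of (6) and take the trace inner product with $P-P'$:

$$\operatorname{tr}\big[(P'^{-1}-P^{-1})(P-P')\big]+\sum_{j\notin S\cup\{i\}}\big(\varphi'(u_j')-\varphi'(u_j)\big)(u_j-u_j')=\big(3+\varphi'(u_i)\big)(u_i-u_i').$$

The sum is nonnegative because $\varphi'$ is decreasing. The trace equals $\sum(\lambda+\lambda^{-1}-2)\ge0$, where $\lambda$ runs over the eigenvalues of $P'^{-1}P$. Hence $u_i\ge u'_i$. The largest of these eigenvalues is at least $u_i/u_i'\ge1$, so

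$$\frac{(u_i-u_i')^2}{u_iu_i'}\le4(u_i-u_i'),\qquad\text{which gives}\qquad u_i'\ge\frac{u_i}{1+4u_i}. \tag{7}$$

**Exchange.** The sets $S$ and $S\cup\{i\}$ are equally likely, so (7) gives

$$\mathbb E\sum_{i\in S}u_i\ge\mathbb E\sum_{i\notin S}\frac{u_i}{1+4u_i}.$$

The inner product of (6) with $P_S$ gives $3\sum_{i\in S}u_i\le r+\sum_{i\notin S}u_i/(1+u_i)^2$. Moreover, for $u\ge0$,

$$\frac{3u}{1+4u}-\frac u{(1+u)^2}\ge\frac{\varphi(u)}2,$$

since clearing denominators reduces this to $2u^2-u+3\ge0$. Combining the three inequalities yields $\mathbb E\sum_{i\notin S}\varphi(u_i)\le2r$.

**Conclusion.** For $x,u\ge0$,

$$\min\{1,x\}\le1-\varphi'(u)+\varphi'(u)x\le2\varphi(u)+\varphi'(u)x .$$

Apply this to each $i\notin S$, and use $\min\{1,x\}\le x$ for $i\in S$. By (6), every $Q\succeq0$ satisfies

$$\sum_{i=1}^n\min\{1,a_i^\top Qa_i\}\le2\sum_{i\notin S}\varphi(u_i)+\eta\operatorname{tr}Q+4\sum_{i\in S}a_i^\top Qa_i .$$

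Letting $\eta\to0$ with $Q$ fixed gives $F(S)\le2\liminf_{\eta\to0}\sum_{i\notin S}\varphi(u_i)$. Fatou's lemma gives $\mathbb EF(S)\le4r$. ∎

## C Proof of Theorem 4.1

Assume $d_1\ge d_2$ by symmetry, and put $D=d_1d_2$.

**A common reduction.** We use priors of the following form. Choose $M$ disjoint *cells* of $s$ entries each, possibly at random. Fill each cell with the constant $a$ or $-a$, using independent fair signs, and put zero elsewhere. Suppose that

$$Msa^2\ge10\varepsilon D. \tag{8}$$

Guess the sign of each cell from the average of $\widehat\Theta$ over it. A wrong guess contributes at least $sa^2/D$ to the risk. So an $\varepsilon$-accurate policy gets an expected fraction of at most $\frac1{10}+\frac1{10}=\frac15$ of the signs wrong. The sign of an unobserved cell is guessed wrongly with probability $1/2$. Hence the expected fraction of observed cells is at least $3/5$. Expectations below include the prior.

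**The terms $rd$ and $rd\sigma^2/\varepsilon$.** Take $r$ disjoint groups of $s=\lfloor d_2/r\rfloor$ columns. The cells are the $M=rd_1$ intersections of a row with a group, and $a^2=20\varepsilon$. These matrices lie in $\mathcal M_r$, and (8) holds. The reduction gives $\mathbb ET\ge3M/5$.

Suppose $\sigma>0$, and let $N_k$ count the observations in cell $k$. With the other signs fixed, flipping sign $k$ gives Kullback–Leibler divergence $2a^2/\sigma^2$ times the expectation of $N_k$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least

$$\frac12\Big(1-\sqrt{\frac{a^2\,\mathbb ET}{M\sigma^2}}\Big).$$

Hence $\mathbb ET\ge cM\sigma^2/\varepsilon$.

**The adaptive range term.** Let $p$ and $q$ be the largest powers of two not exceeding $d_1$ and $d_2/r$, so that $pq\ge D/(4r)$. Let $s$ be the least power of two that is at least $\max\{1,10\varepsilon D/(r\gamma^2)\}$. Since $\varepsilon\le\gamma^2/40$, we have $s\le pq$.

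Take $r$ disjoint $p\times q$ blocks and tile each with $J=pq/s$ rectangles of $s$ entries. Independently choose one uniformly random tile in each block as a cell, and set $a=\gamma$. The rank is at most $r$, and (8) holds.

Until cell $k$ is hit, the experiment agrees with the one in which that cell is zero, and the latter does not depend on its location. So the first $\lfloor J/4\rfloor$ observations in block $k$ hit the cell with probability at most $1/4$. By Markov's inequality for the number of observations in each block, the expected fraction of observed cells is at most $1/4+4\,\mathbb ET/(rJ)$. Therefore

$$\mathbb ET\ge crJ\ge c'\min\{D,\ r\gamma^2/\varepsilon\}.$$

The three bounds together prove the first claim.

**Non-adaptive policies.** Let $s=\lceil10\varepsilon d_2/(r\gamma^2)\rceil$, which satisfies $rs\le d_2$. Choose $r$ disjoint groups of $s$ columns uniformly at random. Use the $M=rd_1$ intersections of a row with a group as cells, and set $a=\gamma$. Again the rank is at most $r$ and (8) holds.

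Each scheduled entry lies in some cell with probability $rs/d_2$. With $n=D/(4s)$, the first $\lfloor n\rfloor$ scheduled entries therefore meet an expected fraction of at most $1/4$ of the cells. It follows that $\mathbb P(T>n)\ge7/20$, so $\mathbb ET\ge c\min\{D,rd\gamma^2/\varepsilon\}$. The other terms follow from $N_{\rm non}\ge N_{\rm ad}$.

**Monitors.** Let $\mathbb P_0$ correspond to $\Theta^*=0$, and assume $\mathbb E_0T_\varepsilon<\infty$. Consider the event

$$G=\{T_\varepsilon<\infty,\ \|\widehat\Theta_{T_\varepsilon}\|_\mu^2\le\varepsilon\}.$$

Validity gives $\mathbb P_0(G)\ge1-\alpha$. It also gives $\mathbb P_\Theta(G)\le\alpha$ for every $\Theta\in\mathcal M$ with $\|\Theta\|_\mu^2\ge5\varepsilon$. For the constant matrix with entries $\sqrt{5\varepsilon}$ and $\sigma>0$, data processing yields

$$\frac{5\varepsilon}{2\sigma^2}\,\mathbb E_0T_\varepsilon\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge c\log\frac1\alpha .$$

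Next put $n=4\,\mathbb E_0T_\varepsilon$, so that $\mathbb P_0(G,\,T_\varepsilon\le n)\ge1/2$. If $n>D/4$, the remaining bound holds. Otherwise let $\Theta$ equal $\gamma$ on a uniformly random set of $s=\lceil5\varepsilon D/\gamma^2\rceil$ entries and zero elsewhere. This set avoids any given collection of at most $n$ entries with probability at least $(1-2n/D)^s\ge e^{-4ns/D}$. Coupling with the experiment under $\mathbb P_0$ gives $\alpha\ge\frac12e^{-4ns/D}$. Hence

$$n\ge\frac D{4s}\log\frac1{2\alpha}\ge c\min\Big\{D,\ \frac{\gamma^2\log(1/\alpha)}{\varepsilon}\Big\}.\qquad∎$$

## D Link Functions

The following reduction uses randomized telescoping (Rhee and Glynn, 2015; Blanchet and Glynn, 2015), arranged so that it applies to martingale noise.

**Lemma D.1.** Suppose $y_t=g(\Theta^*_{\pi_t})+\xi_t$, where the noise has conditional mean zero and conditional fourth moment at most $\sigma^4$. Let $h:\mathbb R\to\mathbb R$ satisfy $h(g(\theta))=\theta$ on $[-\gamma,\gamma]$. Assume that $|h'|\le H_1$ and that $h'$ is $H_2$-Lipschitz. At expected cost at most $7$, one can produce a conditionally unbiased estimate of any entry $\theta$ with conditional variance at most $C(H_1^2\sigma^2+H_2^2\sigma^4)$.

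If $g$ is $C^2$ with $g'>0$ on $[-\gamma,\gamma]$, its inverse, extended linearly, is such an $h$. Treating each estimate as one observation gives model (1) and multiplies expected costs by at most $7$.

**Proof.** Put $m=g(\theta)$ and $q=2^{-3/2}$. At step $k=0,1,\dots$, take two successive averages $\bar y_k$ and $\bar y_k'$, each of $2^k$ new observations. Define

$$\psi_k(x)=h(\bar y_k)+h'(\bar y_k)(x-\bar y_k),\qquad\psi_{-1}=0,\qquad\Delta_k=(\psi_k-\psi_{k-1})(\bar y_k').$$

Then continue with probability $q$. If $N$ is the last step, return $\sum_{k\le N}q^{-k}\Delta_k$. The expected cost is $\sum_k2^{k+1}q^k<7$.

As in Appendix A.3, let $\mathbb E^*$ refer to the experiment in which every coin says to continue. Its density through step $k$ is $q^{-k}\mathbf 1\{N\ge k\}$. Burkholder's inequality gives $\mathbb E^*(\bar y_k-m)^4\le C\sigma^44^{-k}$, and likewise for $\bar y'_k$. Taylor's theorem gives $|\psi_k(m)-\theta|\le H_2(\bar y_k-m)^2/2$. For $k\ge1$,

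$$\Delta_k=\psi_k(m)-\psi_{k-1}(m)+\big(h'(\bar y_k)-h'(\bar y_{k-1})\big)(\bar y'_k-m),$$

so $\mathbb E^*\Delta_k^2\le CH_2^2\sigma^44^{-k}$. Under the true measure, the term $\mathbf 1\{N\ge k\}q^{-k}\Delta_k$ therefore has $L^2$ norm at most $CH_2\sigma^22^{-k/4}$. Also, $\Delta_0-\theta$ has $L^2$ norm at most $H_1\sigma+CH_2\sigma^2$. So the series converges in $L^2$, and its mean squared distance from $\theta$ obeys the stated bound.

Finally, $\psi_k-\psi_{k-1}$ is affine and is fixed before $\bar y'_k$ is observed. The $k$th term thus has mean $\mathbb E^*[\psi_k(m)-\psi_{k-1}(m)]$. These means telescope to $\lim_k\mathbb E^*\psi_k(m)=\theta$. ∎
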